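\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{example}{Example}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dep}{\mathrm{dep}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rel}[1]{\mathsf{#1}}

\title{Dependency Graphs of Temporal Causal Models\\ at Several Time Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rescalably equivalent temporal causal models describe one process with clocks of different speed, and their dependency graphs may differ. We ask which graphs can occur together. We consider deterministic models without exogenous variables, in which all variables are observable and have finite ranges of unrestricted size, and we assume that the graph at the finest scale, scale 1, is among those given. For every fixed finite set of scales we determine the complexity of deciding whether the graphs belong to one model. The problem is in \textsc{P} for at most two scales and for the scales $1,c,c+1$, and it is \textsc{PSpace}-complete in all other cases. We then let one scale vary. For each $c\geq 2$, the sets of coefficients $k>c$ for which three given graphs occur together at the scales $1,c,k$ are exactly the sets of integers above $c$ that are decidable in space $2^{O(k)}$. Checking a coefficient given in unary is \textsc{ExpSpace}-complete, and it is undecidable whether a suitable coefficient exists.
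\end{abstract}

\section{Introduction}

A causal hypothesis is often stated as a graph, long before anyone knows the structural equations or even the ranges of the variables. For a process that unfolds in time, the graph also depends on the clock. An influence that is indirect from one second to the next may be direct from one minute to the next. It may also disappear, because the system has compensated for it by the time the minute is over.

\citet{Gladyshev2025} give a precise meaning to the claim that two models describe the same process at different speeds. They read a Structural Equation Model (SEM) as a rule that updates all variables at each tick, and call one model \emph{rescalably equivalent} to another, with coefficient $k$, if $k$ ticks of the first reproduce one tick of the second under all interventions. Their motivating example is drawn as two dependency graphs, one for seconds and one for minutes. This suggests the converse question. Suppose we are shown only the graphs, say for seconds, minutes and hours. \emph{Can they be the graphs of one process?}

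Work on undersampled time series avoids this question by assuming that influences never cancel \citep{Danks2013,Hyttinen2016}. Then the finest graph determines all the others. Rescalable equivalence makes no such assumption, and in a regulated system cancellation may be the very purpose of the mechanism.

In this paper we answer the question for deterministic models without exogenous or hidden variables, with arbitrary finite ranges, when the finest graph is given. Two graphs only have to pass the obvious test: each coarse edge must correspond to a fine walk. For three graphs at the scales $1,c,c+1$ there is a less obvious graphical criterion. For every other set of at least three scales, including $\{1,2,4\}$ and $\{1,60,3600\}$, the problem is \textsc{PSpace}-complete (Theorem~\ref{thm:dichotomy}). If the coefficient of the coarsest graph is unknown, its possible values form an ultimately periodic set when there are two graphs. With three graphs they can form any set decidable in space $2^{O(k)}$, and no other (Theorem~\ref{thm:spectra}). Whether any value is possible is undecidable (Corollary~\ref{cor:complexity}).

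No equations occur in the input of these problems. The lower bounds arise because a missing coarse edge is an identity that the unknown equations must satisfy. We construct a most general solution of these identities and show that it can be made to compute.

\section{Formal Background}

In this section we recall temporal SEMs and rescalable equivalence, and fix the machine model used in the lower bounds.

\subsection{Temporal Structural Equation Models}

We follow \citet{Gladyshev2025}, restricted to 1-step models without exogenous variables.

\begin{definition}[Model]
A \emph{model} over a finite set $\cV$ of variables consists of a non-empty finite range $\cR(Y)$ for each $Y\in\cV$ and a map $\cF=(\cF_Y)_{Y\in\cV}$ from $\prod_{Y\in\cV}\cR(Y)$ to itself. Its \emph{dependency graph} $\dep(\cF)\subseteq\cV\times\cV$ contains $(X,Y)$ iff $\cF_Y(v)\neq\cF_Y(v')$ for some assignments $v,v'$ that differ only at $X$.
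\end{definition}

Cycles and self-loops are allowed. A computation starts with a default assignment at step 0 and applies $\cF$ at each step. An intervention is a finite list of instructions $Y(n)\leftarrow y$, each of which overwrites the value of $Y$ at step $n$.

\begin{definition}[Rescalable Equivalence]
Let $\cF$ and $\cF'$ have the same variables and ranges. $\cF$ is \emph{rescalably equivalent} to $\cF'$ wrt $\cV$ with coefficient $k$ if for every intervention and default assignment for $\cF'$ there is a default assignment for $\cF$ with the following property. When $\cF$ is run with all intervention times multiplied by $k$, its step $ik$ equals step $i$ of $\cF'$ for all $i>0$.
\end{definition}

\begin{observation}\label{obs:power}
$\cF$ is rescalably equivalent to $\cF'$ wrt $\cV$ with coefficient $k$ iff $\cF'$ is the $k$-th iterate $\cF^k$.
\end{observation}

For necessity, intervene on all variables at step 0 and take $i=1$. For sufficiency, use the same default assignment in both models and induct on $i$.

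We identify a directed graph on $\cV$ with its set of edges, and write $G^s$ for the set of pairs joined by a walk of length exactly $s$ in $G$. Clearly $\dep(\cF^s)\subseteq\dep(\cF)^s$.

\subsection{Linear Bounded Automata}

Let $\Lambda$ be a language in deterministic linear space. Some such languages are \textsc{PSpace}-complete. We fix a deterministic linear bounded automaton for the \emph{complement} of $\Lambda$, in the following standard form. On inputs of length $N\geq2$, a configuration is a word of length $N$ over a fixed alphabet in which exactly one letter carries the state. A step $C\vdash C'$ rewrites two adjacent letters by one of finitely many rules and moves the state from one to the other, so both letters change. The initial configuration $C_I$ is the input with its ends marked and the initial state on the first letter. Before accepting, the automaton erases its tape and returns to the first cell, so there is one accepting configuration $C_A$. It has no successor.

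For an input $w$, let $D(w)$ be the following undirected graph. Its vertices are $\zero$, $\one$, the configurations $C$ of length $|w|$, and a mirror copy $\overline C$ of each. Its edges are $\{C,C'\}$ and $\{\overline C,\overline{C'}\}$ for all $C\vdash C'$, together with
\[
\{\zero,C_I\},\qquad\{C_A,\one\},\qquad\{\one,\overline{C_I}\},\qquad\{\overline{C_A},\zero\}.
\]

\begin{lemma}\label{lem:lba}
$w\in\Lambda$ iff $\zero$ and $\one$ are not connected in $D(w)$.
\end{lemma}
\begin{proof}
The interior of a simple path from $\zero$ to $\one$ lies in one copy of the configuration graph and joins $C_I$ to $C_A$ there. Conversely, a path between $C_I$ and $C_A$ joins $\zero$ to $\one$. If $C\vdash C'$, then by determinism the run from $C$ reaches $C_A$ iff the run from $C'$ does. So $C_I$ and $C_A$ are connected in the undirected configuration graph iff the automaton accepts.
\end{proof}

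\section{Dependency Graphs at Several Time Scales}

By Observation~\ref{obs:power}, our question concerns the graphs of the iterates of a single map.

\begin{definition}[Profile]
A \emph{set of scales} is a finite set $S$ of positive integers with $1\in S$. A \emph{profile} over $S$ is a family $\Gamma=(G_s)_{s\in S}$ of directed graphs on a common set $\cV$. It is \emph{consistent} if some model $\cF$ over $\cV$ has $\dep(\cF^s)=G_s$ for all $s\in S$.
\end{definition}

The ranges are not part of a profile. Two examples show that the first criteria one might try are wrong.

\begin{example}[Recovery]\label{exm:recovery}
Take binary variables with $X:=0$, $W_1:=X$, $W_2:=X$, $Z_1:=W_1\oplus W_2$, $Z_2:=W_2$ and $Y:=Z_1\oplus Z_2$. The graphs at the scales 2 and 3 are $G_2=\{(X,Z_2),(W_1,Y)\}$ and $G_3=\{(X,Y)\}$. Yet no walk $X\to W\to Z\to Y$ has both $(X,Z)$ and $(W,Y)$ in $G_2$.
\end{example}

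\begin{example}[Two Regulators]\label{exm:regulators}
Let $G_1$ have edges from $X$ to $W_1,W_2,W_3$, from $W_1,W_2$ to $Z_1$, from $W_3$ to $Z_2,Z_3$, and from $Z_1,Z_2,Z_3$ to $Y$. Let $G_2=G_1^2\setminus\{(X,Z_1),(W_3,Y)\}$ and $G_3=\{(X,Y)\}$. Each $G_{s+t}$ is contained in the composition of $G_s$ and $G_t$. Yet the profile is inconsistent, as Lemma~\ref{lem:zigzag} will show.
\end{example}

We first reduce consistency to a question about single edges. A model \emph{respects} $\Gamma$ if $\dep(\cF^s)\subseteq G_s$ for all $s\in S$. A pair $(X,Y)$ is \emph{possible at lag $k$} under $\Gamma$ if $(X,Y)\in\dep(\cF^k)$ for some $\cF$ that respects $\Gamma$.

\begin{lemma}\label{lem:edges}
$\Gamma$ is consistent iff, for each $s\in S$, every edge of $G_s$ is possible at lag $s$ under $\Gamma$.
\end{lemma}
\begin{proof}
Necessity is immediate. For sufficiency, choose a witness for each edge at each scale and run the witnesses side by side, giving each variable the product of its ranges. At every scale, the graph of the product is the union of the graphs of the factors.
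\end{proof}

Next we unroll time. This removes the requirement that the same equations are used at every step.

\begin{definition}[Network]
A \emph{network} of depth $k$ has disjoint finite layers $L_0=\{X\},L_1,\dots,L_k=\{Y\}$. Each node $Z\in L_t$ with $t>0$ has a non-empty set of parents $\pa(Z)\subseteq L_{t-1}$. In addition there is a set of \emph{bans}, which are pairs $(W,Z)\in L_s\times L_t$ with \emph{span} $t-s\geq2$.

An \emph{interpretation} gives each node a non-empty finite range, and each node other than $X$ a function of the values of its parents. Every assignment of $L_s$ then determines the values of all later nodes. The interpretation is \emph{admissible} if, for each ban $(W,Z)$ with $W\in L_s$, any two assignments of $L_s$ that differ only at $W$ give $Z$ the same value. The network is \emph{open} if $Y$ is a non-constant function of $X$ in some admissible interpretation.
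\end{definition}

A ban $(W,Z)$ is vacuous if $W$ is not an ancestor of $Z$. Nodes with no path to $Y$ are also irrelevant, since they can be made constant. We ignore both when comparing networks.

Suppose $(X,Y)\in G_1^k$. The \emph{unrolling} $\cN(\Gamma,X,Y,k)$ has a node $(Z,t)$ in layer $t$ whenever $Z$ occurs at position $t$ of a $G_1$-walk of length $k$ from $X$ to $Y$. The parents of $(Z,t)$ are the nodes $(W,t-1)$ with $(W,Z)\in G_1$. A pair of nodes $((W,s),(Z,t))$ is a ban iff $t-s\in S\setminus\{1\}$ and $(W,Z)\notin G_{t-s}$.

\begin{lemma}\label{lem:unroll}
$(X,Y)$ is possible at lag $k$ under $\Gamma$ iff $(X,Y)\in G_1^k$ and $\cN(\Gamma,X,Y,k)$ is open.
\end{lemma}
\begin{proof}
Let $\cF$ respect $\Gamma$, and let $v,v'$ witness $(X,Y)\in\dep(\cF^k)$. Then $(X,Y)\in G_1^k$. Give the node $(Z,t)$ the range $\cR(Z)$ and, for $t>0$, the function $\cF_Z$, in which each argument $W$ that does not correspond to a parent is fixed to its value in $\cF^{t-1}(v)$.

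Take an assignment of $L_s$ and extend it by the values in $\cF^s(v)$ to an assignment $a$ of $\cV$. We claim that each node $(Z,t)$ with $t\geq s$ gets the value of $Z$ in $\cF^{t-s}(a)$. Call a pair $(Z,t)$ unreachable if $(X,Z)\notin G_1^t$. Unreachable pairs are not nodes, and their $G_1$-predecessors are unreachable. So, by induction on $t$, $\cF^{t-s}(a)$ and $\cF^t(v)$ agree on $Z$ whenever $(Z,t)$ is unreachable. Every $G_1$-predecessor of a node is either a node or unreachable, so the claim follows by a second induction. By the claim the interpretation is admissible, and $v,v'$ show that the network is open.

Conversely, take an admissible interpretation with non-constant output. Let $\cR(Z)$ be the product of the ranges of all nodes $(Z,t)$. Let $\cF$ set the component $(X,0)$ to a constant, and compute every other component from the components of its parents. In $\cF^j$, the component $(Z,t)$ is constant if $t<j$. Otherwise it is the value that the interpretation computes from the components in $L_{t-j}$. Hence $\cF$ respects $\Gamma$ and $(X,Y)\in\dep(\cF^k)$.
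\end{proof}

\section{Deciding Consistency}

There is no given bound on the ranges, so it is not yet clear that openness is decidable. We show that one interpretation suffices. It is an instance of the free algebra construction.

\begin{definition}[Canonical Interpretation]
Put $A_X=\{0,1\}$. Suppose the layers before $Z$ have been interpreted, and let $\Pi_Z=\prod_{W\in\pa(Z)}A_W$. Two tuples in $\Pi_Z$ form a \emph{generating pair} if, for some ban $(W,Z)$ with $W\in L_s$, they result from assignments of $L_s$ that differ only at $W$. Let $\approx_Z$ be the equivalence relation generated by these pairs. The range of $Z$ is $A_Z=\Pi_Z/{\approx_Z}$, and its function $f_Z$ is the quotient map.
\end{definition}

This interpretation is admissible by construction. Its two \emph{runs} are the values that the nodes take for $X=0$ and for $X=1$.

\begin{lemma}\label{lem:canonical}
A network is open iff the two runs give $Y$ different values.
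\end{lemma}
\begin{proof}
Sufficiency is clear. For necessity, take an admissible interpretation with functions $f'_Z$ and any two values $x_0,x_1$ of $X$. We define maps $h_Z$ from the canonical ranges to its ranges that commute with the functions, beginning with $h_X(i)=x_i$. Suppose they are defined on the layers before $Z$, and consider the map $p\mapsto f'_Z(h(p))$ on $\Pi_Z$, where $h$ acts coordinatewise. Let a generating pair result from assignments $a,a'$ that differ only at $W$. Then $h(a)$ and $h(a')$ differ at most at $W$, so by admissibility the map agrees on this pair. It therefore factors through $A_Z$, which defines $h_Z$. Thus, if the runs agree at $Y$, then $x_0$ and $x_1$ give the same output.
\end{proof}

From now on, ranges and values always refer to the canonical interpretation. These ranges can be too large to write down in the space we allow, so we represent their elements by colourings of paths.

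\begin{theorem}\label{thm:upper}
Consistency of a profile with $n$ variables and largest scale $k$ is decidable in space $(n+1)^{O(k)}$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:edges}--\ref{lem:canonical}, it suffices to compare the two runs of an unrolling of depth at most $k$.

A \emph{colouring} of a node $Z$ assigns 0 or 1 to each path from $X$ to $Z$. If $\sigma$ is a path from $Z'$ to $Z$, let $\chi/\sigma$ be the colouring $\pi\mapsto\chi(\pi\sigma)$ of $Z'$. A colouring of $X$ is one bit, which we call its value. A colouring $\chi$ of $Z\neq X$ amounts to one colouring of each parent. Let $\beta(\chi)\in\Pi_Z$ be the tuple of their values, and define the value of $\chi$ as $\val(\chi)=f_Z(\beta(\chi))$. By induction, $\beta$ and $\val$ are surjective. The two constant colourings have the values of the two runs.

Call $\chi$ \emph{$s$-coherent} if, for paths $\rho$ from layer $s$ to $Z$, the colouring $\chi/\rho$ depends only on the first node of $\rho$. A \emph{top move} for a ban $(W,Z)$ with $W\in L_s$ replaces an $s$-coherent colouring of $Z$ by an $s$-coherent colouring that differs from it only on paths through $W$. A \emph{move} on $\chi$ applies a top move to some $\chi/\sigma$ and keeps the colours of the paths that do not end with $\sigma$.

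We show by induction that two colourings of $Z$ have the same value iff they are connected by moves. The moves with $\sigma$ of positive length are the moves on the colouring of one parent. By the induction hypothesis, they connect exactly the colourings with the same $\beta$. If $\chi$ is $s$-coherent, then $\beta(\chi)$ results from the assignment of $L_s$ that gives the first node of each $\rho$ the value $\val(\chi/\rho)$. Since $\val$ is surjective, the images of top moves under $\beta$ are exactly the generating pairs of $\approx_Z$, up to pairs of equal tuples. This proves the induction step.

A colouring of $Y$ has at most $n^k$ bits, and a move can be checked in time $(n+1)^{O(k)}$. So the theorem of \citet{Savitch1970} decides within the stated space whether the constant colourings are connected.
\end{proof}

The following description of the last layer will be used three times.

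\begin{observation}\label{obs:steps}
Suppose all bans into $Y$ start in the same layer $L_s$, and let $g$ map each assignment of $L_s$ to the resulting tuple in $\Pi_Y$. Two assignments of $L_s$ give $Y$ the same value iff they are connected by steps of two kinds: a \emph{silent} step, which preserves $g$, and a change of one node $W$ such that $(W,Y)$ is a ban.
\end{observation}

Indeed, the generating pairs of $\approx_Y$ are the images under $g$ of steps of the second kind, and silent steps link consecutive pairs in a chain.

\section{Fixed Time Scales}

In this section $S$ is fixed and the graphs are the input. We begin with the tractable cases.

\begin{lemma}\label{lem:zigzag}
Let $c\geq2$ and $\Gamma=(G_1,G_c)$.
\begin{enumerate}
\item $\Gamma$ is consistent iff $G_c\subseteq G_1^c$.
\item For $(X,Y)\in G_1^{c+1}$, consider the undirected bipartite graph on the layers $L_1$ and $L_c$ of $\cN(\Gamma,X,Y,c+1)$ that joins $(W,1)$ and $(Z,c)$ iff $(W,Z)\in G_1^{c-1}$. Then $(X,Y)$ is possible at lag $c+1$ under $\Gamma$ iff some connected component contains both a node $(W,1)$ with $(W,Y)\in G_c$ and a node $(Z,c)$ with $(X,Z)\in G_c$.
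\end{enumerate}
\end{lemma}
\begin{proof}
(1) The inclusion is necessary. If it holds, the unrollings for the edges of $G_1$ and $G_c$ exist and have no bans, so they are open.

(2) We omit the time indices. The only bans have the form $(X,Z)$ with $Z\in L_c$ or $(W,Y)$ with $W\in L_1$; call these $Z$ and $W$ banned. The nodes of $L_1$ are bits, and the runs set them all to 0 and all to 1. Let $N_Z\subseteq L_1$ be the set of neighbours of $Z\in L_c$. The layers before $L_c$ only form tuples. So a step from $a$ to $a'$ in $\{0,1\}^{L_1}$ is silent iff, for each $Z\in L_c$, either $a$ and $a'$ agree on $N_Z$, or $Z$ is banned and $a,a'$ are opposite constants on $N_Z$.

Thus a silent step that changes one bit changes all bits in its component, and all $Z$ in this component must be banned. If an unbanned $W$ shares a component with an unbanned $Z$, then no step of Observation~\ref{obs:steps} changes $W$, and the network is open. Otherwise, starting from all zeros, one silent step flips all components that contain an unbanned $W$. The remaining bits are banned and can be flipped one at a time, so the network is not open.
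\end{proof}

In Example~\ref{exm:recovery} the required nodes are $W_1$ and $Z_2$, which are connected through $Z_1$ and $W_2$. In Example~\ref{exm:regulators} neither component contains both kinds of node.

\paragraph{Free Nodes and Tests}
Apart from the output, our constructions use two kinds of node. A \emph{free} node has no bans into it. Its value is the tuple of the values of its parents, and if it has one parent we call it a \emph{copy}. A \emph{test} is a node $Z\in L_t$, $t\geq2$, whose bans are all pairs $(W,Z)$ with $W\in L_{t-2}$. Its function maps all tuples that result from assignments of $L_{t-2}$ to one value $*$, and every other tuple to a value of its own. A test has the value $*$ in both runs.

Both of our constructions start in the same way. Layer $L_1$ consists of two copies $x^\circ,y^\circ$ of $X$. In $L_2$, a \emph{left bit} is a copy of $x^\circ$, a \emph{right bit} is a copy of $y^\circ$, and a \emph{trit} is a test with parents $x^\circ,y^\circ$. A trit identifies only $00$ with $11$, so we may take its range to be $\{-1,0,1\}$ and its function to be $x^\circ-y^\circ$. A test in $L_3$ whose parents are a trit $\kappa$, a left bit $x$ and a right bit $y$ therefore has the value $*$ iff $\kappa=x-y$.

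\begin{lemma}\label{lem:depth4}
Let $\Lambda$ be in deterministic linear space. From a word $w$ with $|w|\geq2$ one can compute in polynomial time a network of depth 4, with all bans of span 2, that is open iff $w\in\Lambda$.
\end{lemma}
\begin{proof}
\emph{Step 1: walks in a cube.} We construct vectors $d_1,\dots,d_m\in\{-1,0,1\}^n$, and join two points of $\{0,1\}^n$ if their difference is some $\pm d_i$. There is a coordinate for each pair of a cell and a letter, and there are two extra coordinates. Encode a configuration $C$ by the vector $e(C)$ that marks the letter in each cell and has extra coordinates $(1,0)$. For each rule and each pair of adjacent cells, take the vector with $-1$ at the two old letters, $+1$ at the two new letters and 0 elsewhere. Also take $e(C_I)$ and $\one-e(C_A)$, where $\zero$ and $\one$ denote the constant vectors.

Rule vectors have entries of both signs, so the neighbours of $\zero$ are $e(C_I)$ and $\one-e(C_A)$. Adding or subtracting a rule vector leads from $e(C)$ exactly to the codes of the successor and the predecessors of $C$. Because of the extra coordinates, the only other options at $e(C)$ are to subtract $e(C_I)$, which requires $C=C_I$, and to add $\one-e(C_A)$, which requires $C=C_A$. Finally, $v\mapsto\one-v$ preserves adjacency. So the points $\zero$, $\one$, $e(C)$ and $\one-e(C)$ form a copy of $D(w)$ that no edge leaves. By Lemma~\ref{lem:lba}, $w\in\Lambda$ iff $\zero$ and $\one$ are not connected.

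\emph{Step 2: the network.} Layer $L_2$ consists of bits and trits, including $n$ left bits $v_1,\dots,v_n$. We will impose \emph{constraints} $\kappa=x-y$ and declare some nodes \emph{pinned}. Layer $L_3$ has a test for each constraint and a copy of each pinned node, and all these nodes are parents of $Y$. We ban $(W,Y)$ for all $W\in L_2$ except $v_1,\dots,v_n$.

Consider a step between assignments of $L_2$, and write $\delta u$ for the change in the value of $u$. The step is silent iff the pinned nodes are unchanged and each constraint either holds both before and after, or has all its nodes unchanged. In both cases $\delta\kappa=\delta x-\delta y$.

\emph{Step 3: equations between changes.} A gadget, made of fresh nodes and constraints, \emph{implements} an equation between the changes of some bits if two conditions hold. Every silent step satisfies the equation. Conversely, any old and new values of these bits that satisfy the equation extend to the fresh nodes so that the constraints hold before and after and the pinned nodes are unchanged.

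For a left bit $x$ and a right bit $y$, the equation $\delta x=\delta y$ is implemented by a fresh pinned trit $\lambda$ with $\lambda=x-y$. For two left bits we use this gadget twice, with a fresh right bit between them.

For left bits $\alpha,\beta,\gamma$ we implement $\delta\alpha=\delta\beta+\delta\gamma$ as follows. Take fresh left bits $x_1,x_2$, right bits $y_1,y_2$ and a trit $\kappa$. Pin $y_2$, implement $\delta x_1=\delta\alpha$, $\delta x_2=\delta\beta$ and $\delta y_1=\delta\gamma$, and impose
\[
\kappa=x_1-y_1,\qquad\kappa=x_2-y_2 .
\]
A silent step gives $\delta\alpha-\delta\gamma=\delta\kappa=\delta\beta$. For the converse we need $x_1-y_1=x_2-y_2$ before and after. A non-zero change determines both values of a bit, while the value of an unchanged fresh bit can be chosen. Either none or exactly two of $\delta\alpha,\delta\beta,\delta\gamma$ are non-zero. If $\delta\beta=-\delta\gamma\neq0$, then $x_2+y_1=1$ throughout, and we choose $x_1=1$ and $y_2=0$. In the other cases (no change, $\delta\alpha=\delta\beta\neq0$, or $\delta\alpha=\delta\gamma\neq0$) we set the unchanged bits among $x_1,x_2,y_1,y_2$ to 0.

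\emph{Step 4: selecting a vector.} Add left bits $s_1,\dots,s_m$. For all $i<j$ add left bits $e_{ij},e'_{ij}$ and implement
\[
\delta e_{ij}=\delta s_i+\delta s_j,\qquad \delta s_i=\delta e'_{ij}+\delta s_j .
\]
A bit cannot change by $\pm2$, so these equations are solvable iff at most one $\delta s_i$ is non-zero. For each coordinate $p$ add left bits $z_{p,0},\dots,z_{p,m-1}$, put $z_{p,m}=v_p$, pin $z_{p,0}$, and implement
\[
\delta z_{p,i}=\delta z_{p,i-1}+d_i(p)\,\delta s_i\qquad(1\leq i\leq m).
\]
After rearranging, each of these equations has one of the forms in Step 3. So every silent step changes $v=(v_1,\dots,v_n)$ by $\zero$ or by some $\pm d_i$. Conversely, every such change within the cube extends to a silent step, since each partial sum has at most one non-zero term.

All nodes other than $v_1,\dots,v_n$ can be changed freely between silent steps, and the runs have $v=\zero$ and $v=\one$. By Observation~\ref{obs:steps} and Lemma~\ref{lem:canonical}, the network is open iff $\zero$ and $\one$ are not connected in the cube.
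\end{proof}

\begin{theorem}\label{thm:dichotomy}
Let $S$ be a finite set of scales with $1\in S$. Consistency of profiles over $S$ is in \textsc{P} if $|S|\leq2$ or $S=\{1,c,c+1\}$ for some $c\geq2$. Otherwise it is \textsc{PSpace}-complete, even if $G_1$ is acyclic.
\end{theorem}
\begin{proof}
Membership in \textsc{PSpace} follows from Theorem~\ref{thm:upper}. The unrolling for an edge of $G_s$ has no bans of span $s$ or more, so it depends only on the graphs at smaller scales (and on $G_1$). The polynomial cases therefore follow from Lemmas~\ref{lem:edges}, \ref{lem:unroll} and~\ref{lem:zigzag}.

In the remaining cases let $c$ be the second smallest element of $S$, and let $k$ be the least element of $S$ with $k\geq c+2$. Take the network of Lemma~\ref{lem:depth4} for a \textsc{PSpace}-complete $\Lambda$. Replace each $Z\in L_2$ by a path $Z_2\to\dots\to Z_c$, where $Z_2$ inherits the parents of $Z$ and $Z_c$ its children. Replace a ban $(X,Z)$ by $(X,Z_c)$ and a ban $(Z,Y)$ by $(Z_2,Y)$. All bans now have span $c$.

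The node $Z_c$ has the old range of $Z$ and is the same function of $L_1$. So the nodes of the old third layer keep their ranges and functions. The map from the range of $Z_2$ to that of $Z_c$ is surjective for every $Z$, so $\approx_Y$ is also unchanged. Finally, append a chain of $k-c-2$ copies to the output, and call the new output $Y$. We obtain a network of depth $k$, with a set $B$ of bans of span $c$, that is open iff $w\in\Lambda$.

Use its nodes as variables. Let $G_1$ be its parent relation, $G_c=G_1^c\setminus B$, $G_k=\{(X,Y)\}$, and $G_s=\emptyset$ for $s>k$. If $c+1\in S$, let $G_{c+1}$ consist of all pairs possible at lag $c+1$ under $(G_1,G_c)$; by Lemma~\ref{lem:zigzag} it is computable in polynomial time. Every model that respects $(G_1,G_c)$ respects the whole profile, because the only walks of length at least $k$ are the walks of length $k$ from $X$ to $Y$. So all edges at scales below $k$ are possible, and $(X,Y)$ is possible at lag $k$ iff the network is open. By Lemma~\ref{lem:edges}, the profile is consistent iff $w\in\Lambda$.
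\end{proof}

\section{Arbitrary Rescaling Coefficients}

Now suppose that we do not know how long a tick of the coarsest model is.

\begin{definition}[Spectrum]
Let $c\geq2$. The \emph{$c$-spectrum} of three graphs $G,G',H$ on the same variables is the set of all $k>c$ such that the profile with $G,G',H$ at the scales $1,c,k$ is consistent.
\end{definition}

For two graphs the corresponding set is $\{k\geq2\mid H\subseteq G^k\}$ by Lemma~\ref{lem:zigzag}, and it is ultimately periodic. For three graphs we will use cycles in $G$ to multiply the length of a simulated tape at every tick.

\subsection{Representing Relations by Tests}

A test loses track of the values that its parents had. To pass a relation on to later layers, we record the outcomes of earlier tests in a free node.

\begin{definition}[Stage]
A \emph{stage} at depth $t$ consists of initial layers $L_0,\dots,L_{t+1}$ of a network in which $L_{t+1}$ contains only tests, and $L_t$ is divided into \emph{sorts} and a non-empty set of \emph{flags}. Each flag must have the same value in both runs, called its \emph{normal} value. The \emph{arguments} of a test $T\in L_{t+1}$ are the sorts among its parents. The test \emph{represents} the set $R_T$ of those tuples of values of its arguments for which $T=*$ when its flag parents are normal.
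\end{definition}

A \emph{scheme} for a stage specifies three finite sets:
\begin{itemize}
\item \emph{variables}, each of which has a sort of the stage and ranges over the range of that sort;
\item \emph{new sorts}, each a non-empty list of distinct variables;
\item \emph{new relations}, each given by a set of new sorts (its arguments) and a set of \emph{atoms} $R_T(y_1,\dots,y_m)$, where $y_i$ is a variable whose sort is the $i$-th argument of $T$.
\end{itemize}
A new relation consists of the values that its arguments take under those assignments of the variables that satisfy its atoms. So a scheme can take conjunctions, quantify existentially and form tuples.

\begin{lemma}\label{lem:scheme}
A stage at depth $t$ and a scheme for it yield a stage at depth $t+1$ whose sorts are the new sorts and whose tests represent the new relations.
\end{lemma}
\begin{proof}
Keep the flags of $L_t$, and replace its sorts by the variables of the scheme. Each variable gets the parents and incoming bans of its sort, and hence the same range and function. Replace $L_{t+1}$ by the following nodes:
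\begin{itemize}
\item for each new sort, a free node whose parents are the variables in its list;
\item for each atom $R_T(y_1,\dots,y_m)$, a test whose parents are $y_1,\dots,y_m$ and the flag parents of $T$;
\item a free node, the \emph{log}, whose parents are all flags of $L_t$.
\end{itemize}
The atoms and the log are the new flags. They have the same values in both runs. In $L_{t+2}$ put one test for each new relation. Its parents are its arguments, its atoms and the log.

The parents of an atom are the same functions of $L_{t-1}$ as the parents of the corresponding $T$, so the atom has the same function as $T$. Consider a test in $L_{t+2}$, and give its arguments the values $a$ and its flag parents their normal values. Its value is $*$ iff some assignment of $L_t$ produces this tuple. Such an assignment makes the log normal iff all old flags are normal, and in that case it gives an atom the value $*$ iff the variables satisfy the atom. So the test has the value $*$ iff $a$ belongs to the new relation.
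\end{proof}

The \emph{base stage} has depth 2. Its sorts are a left bit $x$, a right bit $y$ and a trit $\kappa$. Its flag is a second trit $\kappa'$, with normal value 0. Its two tests have the parents $\kappa,x,y$ and $\kappa',x,y$. They represent $\kappa=x-y$ and $x=y$.

Call a Boolean relation \emph{unbiased} if it contains both constant tuples and is closed under bitwise complement.

\begin{lemma}\label{lem:post}
Every unbiased relation between variables of sort $x$ is definable by an existentially quantified conjunction of atoms of the base stage.
\end{lemma}
\begin{proof}
We can define $x_1=x_2$ as $\exists y_1(x_1=y_1\wedge x_2=y_1)$. We can also define the relation $Q$ given by $x_1-x_2=x_3-x_4$, as
\[
\exists\kappa_1,y_1,y_2\,(\kappa_1=x_1-y_1\ \wedge\ x_2=y_1\ \wedge\ \kappa_1=x_3-y_2\ \wedge\ x_4=y_2).
\]
We use two classical facts; see \citet{Chen2009} for both. Firstly, a non-empty relation is definable from $Q$ and equality by conjunction and existential quantification if it is preserved by every operation that preserves $Q$ \citep{Geiger1968}. Secondly, a Boolean clone that contains none of $\wedge$, $\vee$, ternary majority and ternary exclusive or contains only operations that depend on at most one argument \citep{Post1941}.

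The relation $Q$ contains $0000$, $0011$ and $0101$. The conjunction and disjunction of the last two are $0001$ and $0111$. The majority and exclusive or of all three are $0001$ and $0110$. None of these tuples is in $Q$. So every operation that preserves $Q$ is a constant, a projection or a negated projection, and these preserve all unbiased relations.
\end{proof}

\subsection{Characterising the Spectra}

A \emph{marked graph} is a directed graph $G$ with a vertex $X$ without incoming edges, a vertex $Y$ without outgoing edges, and a set $B$ of pairs of vertices. Its \emph{$c$-triple} is $(G,\ G^c\setminus B,\ \{(X,Y)\})$. By Lemmas~\ref{lem:edges} and~\ref{lem:unroll}, an integer $k>c$ lies in the $c$-spectrum of this triple iff $(X,Y)\in G^k$ and the unrolling of depth $k$ is open. The non-vacuous bans of this unrolling come from the pairs in $B$ and have span $c$.

\begin{lemma}\label{lem:simulation}
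Fix $b,c\geq2$ and a language $\Lambda$ in deterministic linear space over an alphabet $\Sigma$ that contains the letter $\Box$. From $w\in\Sigma^*$ one can compute in polynomial time a marked graph with the following properties. The lengths of the walks from $X$ to $Y$ are the numbers $ci$ with $i\geq4$. For each such $i$, the number $ci$ lies in the $c$-spectrum of its $c$-triple iff $w\Box^{N}\in\Lambda$, where $N=b^{2i-6}$.
\end{lemma}
\begin{proof}
\emph{Step 1: a finite automaton.} Encode the letters of configurations by words of a fixed length $q$ that begin with $01$. For an input $s$, let $\rho_s$ be the binary relation on $\{0,1\}^{q|s|}$ that consists of the identity, the codes of the pairs $C\vdash C'$, and the pairs $(\zero,C_I)$ and $(C_A,\one)$. A fixed nondeterministic finite automaton over $\Sigma\times\{0,1\}^q\times\{0,1\}^q$ accepts the triples $(s,z,z')$ with $|s|\geq2$ and $(z,z')\in\rho_s$.

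Encode its states by words of a fixed length $p$ that begin with $01$. Add a disjoint copy of the automaton in which all bits, of states and of letters, are complemented. Add two states $0^p$ and $1^p$, both initial and final, with loops labelled $(\sigma,0^q,0^q)$ and $(\sigma,1^q,1^q)$ respectively for all $\sigma\in\Sigma$. Now the set $\rel{Init}$ of initial states, the set $\rel{Fin}$ of final states, and each transition relation $\tau_\sigma(l,a,a',r)$, from the state $l$ to the state $r$ on the letter $(\sigma,a,a')$, are unbiased. On the input $s$ the automaton defines the union $R_s$ of $\rho_s$ and its bitwise complement. This relation is reflexive, and its undirected graph is $D(s)$ with loops and isolated vertices added.

\emph{Step 2: three schemes.} By Lemma~\ref{lem:post}, there is a fixed scheme $\Theta_{\mathrm{in}}$ for the base stage with the following new sorts and relations. The sorts $l,r$ are lists of $p$ variables of sort $x$, the sorts $a,a',u,u'$ are lists of $q$ such variables, and the six lists are disjoint. The relations are $\rel{Init}(l)$, $\rel{Fin}(r)$, equality $\rel{Eq}(l,r)$, all $\tau_\sigma(l,a,a',r)$, and $\rel{Row}(l,u,u',r)$, which is initially $\tau_\Box$.

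The scheme $\Theta_{\mathrm{loop}}$ has variables $a_1,a'_1$ and $l_i,u_i,u'_i,r_i$ for $1\leq i\leq b$, with the sorts that their names indicate. Its new sorts are
\[
l=(l_1),\quad r=(r_b),\quad a=(a_1),\quad a'=(a'_1),\quad u=(u_1,\dots,u_b),\quad u'=(u'_1,\dots,u'_b).
\]
The new $\rel{Row}$ has the atoms $\rel{Row}(l_i,u_i,u'_i,r_i)$ for $i\leq b$ and $\rel{Eq}(l_{i+1},r_i)$ for $i<b$. Every other relation is carried over by a single atom on the appropriate variables among $l_1,a_1,a'_1,r_b$. After $j$ applications, $\rel{Row}(l,u,u',r)$ says that the automaton can go from $l$ to $r$ reading $(\Box^{b^j},u,u')$.

For $w=w_1\dots w_n$, the scheme $\Theta_w$ has the new sorts $z=(a_1,\dots,a_n,u_1)$ and $z'=(a'_1,\dots,a'_n,u'_1)$. It has one relation, with arguments $z,z'$ and atoms
\[
\rel{Init}(l_1),\quad \tau_{w_i}(l_i,a_i,a'_i,r_i)\text{ and }\rel{Eq}(l_{i+1},r_i)\text{ for }i\leq n,\quad \rel{Row}(l_{n+1},u_1,u'_1,r_{n+1}),\quad\rel{Fin}(r_{n+1}).
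\]
Apply $\Theta_{\mathrm{in}}$, then $j\geq2$ times $\Theta_{\mathrm{loop}}$, and then $\Theta_w$. By Lemma~\ref{lem:scheme} we obtain a stage at depth $j+4$ whose only test $T$ represents $R_s$ for $s=w\Box^{b^j}$.

\emph{Step 3: the output.} Add to $L_{j+5}$ a free node whose parents are $z$ and all flags of $L_{j+4}$. Let this node and $T$ be the parents of $Y$, and let $(z,Y)$ be the only ban into $Y$. Call the resulting network $\cN_j$. It has depth $j+6$, and all its bans have span 2.

Apply Observation~\ref{obs:steps} to $L_{j+4}$. In the runs the flags are normal, and $z'$ is $\zero$ and $\one$ respectively. No step changes a flag, and $z$ can be changed freely. A non-trivial silent step keeps $z$ and moves $z'$ between two $R_s$-successors of $z$. Since $R_s$ is reflexive, these steps move $z'$ exactly within its component of the undirected graph of $R_s$. By Lemmas~\ref{lem:lba} and~\ref{lem:canonical}, $\cN_j$ is open iff $w\Box^{b^j}\in\Lambda$.

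\emph{Step 4: folding.} Each of the layers $L_4,\dots,L_{j+2}$ of $\cN_j$ is a copy of one set $K$, which consists of the variables, the atoms and the log of $\Theta_{\mathrm{loop}}$. In the proof of Lemma~\ref{lem:scheme}, the parents of a node and whether it is a test are determined by the schemes and not by the ranges. So all consecutive copies of $K$ are joined in the same way. The first four layers, the last four layers, and their connections to the adjacent copy of $K$ do not depend on $j$.

Let $G$ consist of these eight layers and a single copy of $K$, with the edges between consecutive copies turned into edges within $K$. Let $B$ consist of $(z,Y)$ and all pairs whose second vertex is a test. This marked graph is computable in polynomial time from $w$. A walk from $X$ to $Y$ crosses the first four layers, visits $K$ at least once, and crosses the last four layers. So the lengths of these walks are the integers $j+6$ with $j\geq2$, and the unrolling of depth $j+6$ with bans of span 2 is $\cN_j$.

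\emph{Step 5: changing the span to $c$.} Replace each vertex $Z$ by $(Z,0)$ and $(Z,1)$. Replace each edge $(W,Z)$ by an edge from $(W,0)$ to $(Z,1)$ and a path of length $c-1$, with fresh interior vertices, from $(W,1)$ to $(Z,0)$. Replace each $(W,Z)\in B$ by the pairs $((W,e),(Z,e))$ for $e\in\{0,1\}$, and mark $(X,0)$ and $(Y,0)$. The walks between the marked vertices correspond to the old walks of even length $2i$ and have length $ci$. The unrolling of depth $ci$ is $\cN_{2i-6}$ with copies inserted along edges. Layers that were two apart are now $c$ apart, so the bans are the same. Inserting these copies changes no range or generating pair of an old node, and the lemma follows.
\end{proof}

\begin{theorem}\label{thm:spectra}
Let $c\geq2$. A set $E$ of integers greater than $c$ is the $c$-spectrum of three graphs iff membership of $k$ in $E$ is decidable in space $2^{O(k)}$.
\end{theorem}
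\begin{proof}
Necessity is Theorem~\ref{thm:upper} with $n$ fixed. For sufficiency, let $E$ be decidable in space $2^{dk}$ for a positive integer $d$, and put $b=2^{3cd}$. For $1\leq r\leq c$ let
\[
\Lambda_r=\{\Box^{N}\mid N=b^{2i-6}\text{ for some }i\geq4\text{ with }ci+r\in E\}.
\]
For $i\geq4$ we have $ci+r\leq3c(2i-6)$, and so $2^{d(ci+r)}\leq N$. Hence $\Lambda_r$ is in deterministic linear space.

For each $r$, apply Lemma~\ref{lem:simulation} to $\Lambda_r$ and the empty word, and append a path of length $r$ to the output vertex. For each $k\in E$ with $k\leq4c$, also take a separate path of length $k$. Identify the initial vertices of all these parts into $X$ and their final vertices into $Y$, and let $B$ be the union of their sets of pairs.

Each walk from $X$ to $Y$ stays in one part. For $k\leq4c$, a walk of length $k$ exists iff $k\in E$, and then the unrolling is a chain of copies, which is open. Every $k>4c$ has a unique form $ci+r$ with $i\geq4$ and $1\leq r\leq c$, and only the part for $r$ has walks of this length. Its unrolling is open iff $ci+r\in E$. So the $c$-triple of this marked graph has $c$-spectrum $E$.
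\end{proof}

For instance, there are graphs for seconds and minutes that are compatible with a certain third graph, at a scale $k>60$, exactly when $k$ is prime.

\begin{corollary}\label{cor:complexity}
Fix $c\geq2$.
\begin{enumerate}
\item Given three graphs and $k>c$ in unary, consistency at the scales $1,c,k$ is \textsc{ExpSpace}-complete.
\item With $k$ in binary the problem is 2\textsc{ExpSpace}-complete, even for one fixed triple of graphs.
\item Whether three given graphs are consistent at the scales $1,c,k$ for some $k>c$ is undecidable. This problem is complete for the recursively enumerable sets.
\end{enumerate}
\end{corollary}
\begin{proof}
All upper bounds follow from Theorem~\ref{thm:upper}. For a deterministic Turing machine $M$, let $\Lambda_M$ consist of the words $w\Box^N$ such that $w$ does not contain $\Box$ and $M$ accepts $w$ within $N$ cells. This language is in deterministic linear space, and we apply Lemma~\ref{lem:simulation} to it with $b=2$. For (1), let $M$ run in space $2^{p(|w|)}$ for a polynomial $p$, and take $k=c(p(|w|)+4)$. For (3), let $M$ be universal. The spectrum is then non-empty iff $M$ accepts $w$.

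For (2), padding gives a 2\textsc{ExpSpace}-complete language $L\subseteq\{0,1\}^*$ that is decidable in space $2^{2^{|w|}}$. The set of all $k>c$ whose binary expansion is $1w$ with $w\in L$ is decidable in space $2^{O(k)}$. By Theorem~\ref{thm:spectra} it is a spectrum.
\end{proof}

In the proof of (3) the third graph is the single edge $(X,Y)$. So, given the graphs of a model at the scales 1 and 2, it is undecidable whether they exclude an influence of $X$ on $Y$ at every lag. Given only the graph at scale 1, this is a reachability question.

\section{Related Work}

Temporal SEMs and rescalable equivalence are due to \citet{Gladyshev2025}, who build on the equivalence of static models studied by \citet{Beckers2021}. \citet{Gladyshev2026} encode linear bounded automata in temporal SEMs, and Turing machines in models with countably many variables. There the machine is written into the equations. In our reductions there are finitely many variables, no equations are given, and the machine is encoded in the presence and absence of edges.

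The closest line of work concerns undersampled time series. \citet{Danks2013} describe how a causal graph changes with the sampling rate, and \citet{Plis2015} and \citet{Abavisani2023} search for the fine graph when the rate is unknown. \citet{Hyttinen2016} show that deciding whether some fine graph accounts for the directed edges of a coarse one is \textsc{NP}-complete for each fixed rate of at least 2. In this work the directed edges at rate $k$ are taken to be exactly $G_1^k$, which \citeauthor{Hyttinen2016} identify as a faithfulness assumption. Under it, testing the directed edges against a given $G_1$ takes polynomial time, and the possible rates form an ultimately periodic set. Our results show what replaces these facts, for deterministic models, when the assumption is dropped. To the best of our knowledge, consistency without it has not been studied for three or more scales.

Our models are known as automata networks in discrete dynamics, where \citet{Gadouleau2016} study which graphs admit a map with a constant iterate. In our terms this concerns two scales and an empty coarse graph, with attention to the size of the ranges. Agreement between causal models at different levels is also studied by \citet{Rubenstein2017} and, as a marginal problem, by \citet{Schooltink2026}. Both start from models and not from bare graphs.

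Several of our tools are borrowed. The colourings in Theorem~\ref{thm:upper} follow the idea of path-specific effects \citep{Avin2005}. Treating the steps of a deterministic machine as undirected is standard \citep{Lewis1982}, and Step 1 of Lemma~\ref{lem:depth4} adapts the usual encoding of linear bounded automata in 1-safe Petri nets \citep{Cheng1995}. Lemma~\ref{lem:post} is a routine use of clone theory. Building exponentially long objects by repeated tupling is familiar from non-recursive programs with complex values \citep{Vorobyov1998}. The term spectrum alludes to the characterisation of first-order spectra by \citet{Jones1974}.

\section{Discussion}

We have studied when dependency graphs at several time scales belong to one temporal causal model. For deterministic, fully observed models without exogenous variables, we classified the complexity for every finite set of scales that includes the finest one, and characterised the sets of coefficients that three graphs can admit.

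Cycles play a specific role in these results. Recursive models already give \textsc{PSpace}-hardness. But an acyclic graph on $n$ variables has no walks of length $n$, so it gives only finite or cofinite spectra, and non-emptiness is then decidable. Undecidability thus needs the non-recursive models that the temporal reading of SEMs makes available. It also needs unrestricted ranges, since with fixed ranges there are finitely many models, each with finitely many distinct iterates. For the same reason, no computable function of the three graphs bounds the ranges needed in a positive instance of Corollary~\ref{cor:complexity}(3).

We leave three cases open: sets of scales that do not contain 1, restricted classes of equations such as binary or linear ones, and models with exogenous variables, for which one must also decide how a temporal context is to be rescaled.

\begin{thebibliography}{99}

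\bibitem[Abavisani et~al.(2023)]{Abavisani2023}
Abavisani, M.; Danks, D.; and Plis, S. 2023. GRACE-C: Generalized Rate Agnostic Causal Estimation via Constraints. In \emph{Proc.\ ICLR}. arXiv:2205.09235.

\bibitem[Avin et~al.(2005)]{Avin2005}
Avin, C.; Shpitser, I.; and Pearl, J. 2005. Identifiability of Path-Specific Effects. In \emph{Proc.\ IJCAI}.

\bibitem[Beckers(2021)]{Beckers2021}
Beckers, S. 2021. Equivalent Causal Models. In \emph{Proc.\ AAAI}.

\bibitem[Chen(2009)]{Chen2009}
Chen, H. 2009. A Rendezvous of Logic, Complexity, and Algebra. \emph{ACM Computing Surveys}, 42(1).

\bibitem[Cheng et~al.(1995)]{Cheng1995}
Cheng, A.; Esparza, J.; and Palsberg, J. 1995. Complexity Results for 1-Safe Nets. \emph{Theoretical Computer Science}, 147.

\bibitem[Danks and Plis(2013)]{Danks2013}
Danks, D.; and Plis, S. 2013. Learning Causal Structure from Undersampled Time Series. In \emph{NIPS Workshop on Causality}.

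\bibitem[Gadouleau and Richard(2016)]{Gadouleau2016}
Gadouleau, M.; and Richard, A. 2016. Simple Dynamics on Graphs. \emph{Theoretical Computer Science}, 628. arXiv:1503.04688.

\bibitem[Geiger(1968)]{Geiger1968}
Geiger, D. 1968. Closed Systems of Functions and Predicates. \emph{Pacific Journal of Mathematics}, 27(1).

\bibitem[Gladyshev et~al.(2025)]{Gladyshev2025}
Gladyshev, M.; Alechina, N.; Dastani, M.; Doder, D.; and Logan, B. 2025. Temporal Causal Reasoning with (Non-Recursive) Structural Equation Models. In \emph{Proc.\ AAAI}. Extended version on arXiv.

\bibitem[Gladyshev et~al.(2026)]{Gladyshev2026}
Gladyshev, M.; Alechina, N.; and Logan, B. 2026. Temporal Causal Models as a Model of Computation. arXiv:2605.06292.

\bibitem[Hyttinen et~al.(2016)]{Hyttinen2016}
Hyttinen, A.; Plis, S.; J\"arvisalo, M.; Eberhardt, F.; and Danks, D. 2016. Causal Discovery from Subsampled Time Series Data by Constraint Optimization. In \emph{Proc.\ PGM}. arXiv:1602.07970.

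\bibitem[Jones and Selman(1974)]{Jones1974}
Jones, N.~D.; and Selman, A.~L. 1974. Turing Machines and the Spectra of First-Order Formulas. \emph{Journal of Symbolic Logic}, 39(1).

\bibitem[Lewis and Papadimitriou(1982)]{Lewis1982}
Lewis, H.~R.; and Papadimitriou, C.~H. 1982. Symmetric Space-Bounded Computation. \emph{Theoretical Computer Science}, 19.

\bibitem[Plis et~al.(2015)]{Plis2015}
Plis, S.; Danks, D.; Freeman, C.; and Calhoun, V. 2015. Rate-Agnostic (Causal) Structure Learning. In \emph{Proc.\ NIPS}.

\bibitem[Post(1941)]{Post1941}
Post, E.~L. 1941. \emph{The Two-Valued Iterative Systems of Mathematical Logic}. Princeton University Press.

\bibitem[Rubenstein et~al.(2017)]{Rubenstein2017}
Rubenstein, P.~K.; Weichwald, S.; Bongers, S.; Mooij, J.~M.; Janzing, D.; Grosse-Wentrup, M.; and Sch\"olkopf, B. 2017. Causal Consistency of Structural Equation Models. In \emph{Proc.\ UAI}.

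\bibitem[Savitch(1970)]{Savitch1970}
Savitch, W.~J. 1970. Relationships between Nondeterministic and Deterministic Tape Complexities. \emph{Journal of Computer and System Sciences}, 4(2).

\bibitem[Schooltink and Zennaro(2026)]{Schooltink2026}
Schooltink, W.; and Zennaro, F.~M. 2026. Multi-Level Causal Embeddings. arXiv:2602.22287.

\bibitem[Vorobyov and Voronkov(1998)]{Vorobyov1998}
Vorobyov, S.; and Voronkov, A. 1998. Complexity of Nonrecursive Logic Programs with Complex Values. In \emph{Proc.\ PODS}.

\end{thebibliography}

\end{document}
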